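\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\Beginproof}{{\em Proof.}  }
\newcommand{\Endproof}{\hfill$\Box$}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}

\title{A Simple Proof of the Quantum Speed-up for the Decision Tree Constructing Algorithm C5.0}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
Khadiev, Mannapov and Safina showed that a quantum algorithm can construct the C5.0 decision tree in $O(h\sqrt d\log d\cdot N\log N)$ running time with success probability at least $(1-1/d)^k$. Here $N$ is the number of training vectors, $d$ is the number of attributes, $h$ is the height of the tree and $k$ is the number of its inner nodes. Their proof rests on self-balancing search trees and on the D\"urr--H{\o}yer minimum search theorem. We give a short, self-contained proof that needs neither. Firstly, an attribute is scored by sorting and one telescoping sum. Secondly, the best attribute is found by a loop of identical Grover rounds, each of which multiplies the expected number of better attributes by at most $7/8$. This inequality gives the number of rounds and the error probability at once.
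\end{abstract}

\section{Introduction}

Many quantum algorithms for machine learning come from replacing an exhaustive search in a classical algorithm by Grover's search \cite{g96}. Decision tree learners such as C4.5 \cite{q93} and its successor C5.0 are natural candidates, because they examine all $d$ attributes in every node. Khadiev, Mannapov and Safina \cite[Theorem 2]{kms19} obtained in this way the running time $O(h\sqrt d\log d\cdot N\log N)$, against $O(hdN\log N)$ classically. They later considered a generic tree constructing algorithm \cite{kms21}. For a different quantum approach to decision trees, see \cite{desq}.

The proof in \cite{kms19} has a classical and a quantum part. The classical part scores an attribute with two systems of updating formulas, one for each type of attribute, and keeps the counters in AVL or Red-Black trees. The quantum part runs the D\"urr--H{\o}yer algorithm \cite{dh96}, combined with amplitude amplification \cite{bhmt02}, $\log d$ times. The analysis of that algorithm needs the expected cost of an exponential search with an unknown number of solutions \cite[Theorem 3]{bbht98}, an induction giving the probability that each rank is ever visited, a sum over the ranks, and a time-out. The exposition in \cite{kh22} also goes through the visited ranks, while \cite{ak99} solves a recurrence instead.

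We prove the same theorem with plainer subroutines. Firstly, identity (\ref{eq:prefix}) below handles both types of attributes and needs only arrays. Secondly, we do not find the maximum optimally with constant error and then repeat. We run $O(\log d)$ identical rounds of cost $O(\sqrt d)$, and inequality (\ref{eq:drift}) shows that the error is then already at most $1/d$. No exponential search, visiting probabilities, time-out or outer repetition remain. Apart from the running time of merge sort, everything we use is proved here.

The ingredients have earlier sources, and our contribution is the shorter proof assembled from them. Improving a current candidate by Grover's search is due to D\"urr and H{\o}yer, who also remark that one long run is better than restarts. Loops of this kind are called Grover adaptive search in \cite{bbw05}. The random number of iterations and formula (\ref{eq:p}) are from \cite[Lemma 2]{bbht98}. The bound $O(\sqrt d\log d)$ with error $1/2$ is Problem 6.1 of \cite{nc10}, and the solution sketched in \cite{mit06} uses the intuition that an improvement halves the set of candidates. Turning a contraction in expectation into an error bound is known as multiplicative drift \cite{dg13}. Computing entropy from counts, and incrementally, is standard; see for example \cite{s14}.

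Section \ref{sec:prelims} fixes the notation and the model, and Section \ref{sec:c50} defines the tree. The classical part of the proof is in Section \ref{sec:classical}. The quantum part and the main theorem are in Section \ref{sec:quantum}.

\section{Preliminaries}\label{sec:prelims}

The training set ${\cal X}$ consists of $N$ vectors. Each has $d$ attributes $x_1,\dots,x_d$ and a class from $\{1,\dots,M\}$. An attribute is either real-valued or discrete-valued. We assume $N,d\ge2$, and we are given a height bound $h\ge1$. Logarithms are binary. Let $\varphi(s)=s\log s$, with $\varphi(0)=0$.

As in \cite{kms19}, the running time counts queries to the training set and to stored data, and a quantum algorithm can make them in superposition. Our bounds also hold if we charge one step for every arithmetic operation (including a comparison or a logarithm), for drawing a random integer, and for preparing or reflecting about the uniform superposition of $d$ indices.

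Suppose a deterministic program computes a bit $g(b)$ in at most $T$ steps. Then the map $\ket b\mapsto(-1)^{g(b)}\ket b$ takes $O(T)$ steps, by Bennett's method \cite{b73}. Namely, pad the program to exactly $T$ steps and run it, recording each instruction and each overwritten value in fresh cells. Then apply the sign and undo the steps in reverse order.

\section{Overview of the C4.5 and C5.0 Algorithms}\label{sec:c50}

We describe the tree constructing procedure that is analysed in \cite{kms19}. As there, further options of C5.0, such as boosting and the grouping of discrete values, are not part of it.

\subsection{The Structure of the Tree}

Every node has a sample ${\cal X}'\subseteq{\cal X}$, and the sample of the root is ${\cal X}$. An inner node applies a test, which partitions its sample into the samples of its children.
\begin{itemize}
\item A discrete-valued attribute $a$ offers one test, which groups the vectors by the value of $x_a$.
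\item A real-valued attribute $a$ offers the tests ``$x_a\le\tau$'', where $\tau$ is the midpoint of two consecutive distinct values of $x_a$ in ${\cal X}'$.
\end{itemize}
Only tests with at least two non-empty parts are allowed. We store only the non-empty parts; all other outcomes lead to a default label, the most frequent class of ${\cal X}'$.

\subsection{Selecting a Test}

Let $Y$ be a list of $n$ classes in which class $c$ occurs $n_c$ times. Its entropy, multiplied by $n$, is
\[
E(Y)=\varphi(n)-\sum_c\varphi(n_c).
\]
Suppose $Y$ lists the classes of ${\cal X}'$, and a test splits it into non-empty lists $Y_1,\dots,Y_t$. The information gain of the test is $G=\frac1n\big(E(Y)-\sum_iE(Y_i)\big)$, and its potential information is $P=-\sum_i\frac{|Y_i|}n\log\frac{|Y_i|}n>0$. So its gain ratio is
\begin{equation}\label{eq:ratio}
\frac GP=\frac{E(Y)-\sum_iE(Y_i)}{\varphi(n)-\sum_i\varphi(|Y_i|)}.
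\end{equation}
The \emph{score} $f(a)$ is the largest gain ratio of a test offered by attribute $a$, or $-\infty$ if there is no allowed test. We say that $b$ is \emph{better} than $a$ if $f(b)>f(a)$, or if $f(b)=f(a)$ and $b<a$. This is a strict total order. Ties between thresholds or classes also go to the smallest one.

The \emph{C5.0 tree} is the result of processing the root as follows.

\medskip\noindent{\bf Algorithm 1.} Processing a node with sample ${\cal X}'$.
\begin{enumerate}
\item If the node has depth $h$, or ${\cal X}'$ contains only one class, make it a leaf and stop.
\item Find the best attribute $a$.
\item If $f(a)=-\infty$, make the node a leaf. Otherwise split ${\cal X}'$ by the best test of $a$ and process the children.
\end{enumerate}
A leaf is labelled by the most frequent class of its sample.

\section{Simplification of the Classical Part}\label{sec:classical}

The following lemma takes the place of the updating formulas and the search trees.

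\begin{lemma}\label{lm:prefix}
For a list $(y_1,\dots,y_s)$, the values of $E$ on all its prefixes can be computed in $O(s\log(s+1))$ running time.
\end{lemma}
\Beginproof
Let $c_v$ be the number of occurrences of $y_v$ among $y_1,\dots,y_v$. Merge sort the pairs $(y_v,v)$ lexicographically. Within each class the numbers $c_v$ now read $1,2,3,\dots$, so one pass finds all of them. For every $u$,
\begin{equation}\label{eq:prefix}
E(y_1,\dots,y_u)=\varphi(u)-\sum_{v=1}^u\big(\varphi(c_v)-\varphi(c_v-1)\big),
\end{equation}
because the terms of each class telescope. A second pass computes these sums.
\Endproof

\begin{lemma}\label{lm:score}
For a sample of $n\ge2$ vectors and an attribute $a$, the score $f(a)$ and the best test of $a$, if there is one, can be computed deterministically in $O(n\log n)$ running time.
\end{lemma}
\Beginproof
Sort the sample by $x_a$, and let $Y$ list the classes in this order. If $a$ is discrete-valued, its test cuts $Y$ into disjoint blocks. Apply Lemma \ref{lm:prefix} to $Y$ and to each block. If $a$ is real-valued, each of its at most $n-1$ tests cuts $Y$ into a prefix and a suffix. Apply Lemma \ref{lm:prefix} to $Y$ and to its reversal. In both cases the lists have total length $2n$, and afterwards (\ref{eq:ratio}) gives all the gain ratios in $O(n)$ steps.
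\Endproof

\section{Quantum C5.0}\label{sec:quantum}

Let $\ket\psi=\frac1{\sqrt d}\sum_{b=1}^d\ket b$ and $m=\lceil\sqrt d\,\rceil$. Let $S_a$ change the sign of $\ket b$ exactly when $b$ is better than $a$. The corresponding Grover iteration is $U_a=(2\ket\psi\langle\psi|-I)S_a$.

\medskip\noindent{\bf Algorithm 2.} Searching for the best attribute.

\noindent Set $a\gets1$, perform the following round $12\lceil\log d\rceil$ times, and return $a$.
\begin{enumerate}
\item Choose $j\in\{0,\dots,m-1\}$ uniformly at random.
\item Prepare $U_a^j\ket\psi$ and measure it. If the outcome $b$ is better than $a$, set $a\gets b$.
\end{enumerate}

\begin{lemma}\label{lm:search}
Algorithm 2 returns the best attribute with probability at least $1-1/d$.
\end{lemma}
\Beginproof
The \emph{rank} of an attribute is the number of attributes better than it. Consider a round that starts with $a$ of rank $r$ and ends with rank $r'$. We claim that $\mathbb E[r']\le\frac78r$. If $r=0$, then $r'=0$. So let $1\le r\le d-1$.

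Let $\ket\alpha$ be the uniform superposition of the $r$ better attributes and $\ket\beta$ that of the others. Then $\ket\psi=\sin\theta\ket\alpha+\cos\theta\ket\beta$, where $\sin^2\theta=r/d$ and $0<\theta<\pi/2$. In the plane of $\ket\alpha$ and $\ket\beta$, the map $U_a$ is the reflection about $\ket\beta$ followed by the reflection about $\ket\psi$. This is the rotation by $2\theta$, so
\[
U_a^j\ket\psi=\sin\big((2j+1)\theta\big)\ket\alpha+\cos\big((2j+1)\theta\big)\ket\beta .
\]
Thus all better attributes are equally likely outcomes, and their total probability is
\begin{equation}\label{eq:p}
p=\frac1m\sum_{j=0}^{m-1}\frac{1-\cos((4j+2)\theta)}2=\frac12-\frac{\sin(4m\theta)}{4m\sin(2\theta)}\ge\frac14 .
\end{equation}
The sum telescopes because $2\sin(2\theta)\cos((4j+2)\theta)=\sin(4(j+1)\theta)-\sin(4j\theta)$. The inequality holds because $\sin(2\theta)=\frac2d\sqrt{r(d-r)}\ge\frac2d\sqrt{d-1}\ge\frac1{\sqrt d}\ge\frac1m$.

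The better attributes have ranks $0,1,\dots,r-1$. Therefore
\begin{equation}\label{eq:drift}
\mathbb E[r']=(1-p)\,r+p\,\frac{r-1}2\le\frac78\,r,
\end{equation}
as claimed. This holds whatever happened in earlier rounds. The initial rank is less than $d$ and $(7/8)^6<1/2$, so the final rank $R$ satisfies
\[
\Pr[R\ge1]\le\mathbb E[R]\le d\,(7/8)^{12\lceil\log d\rceil}\le\frac1d .
\]
\Endproof

\medskip
Our version of Quantum C5.0 is Algorithm 1 with Step 2 performed by Algorithm 2. It differs from the algorithm of \cite{kms19} in how the scores and their maximum are computed; the tree, the model and the bounds are the same. The success probability is written there as $O((1-\frac1d)^k)$, and we state it as the lower bound that is meant.

\begin{theorem}\label{th:main}
Quantum C5.0 has worst-case running time $O(h\sqrt d\log d\cdot N\log N)$. It outputs the C5.0 tree with probability at least $(1-\frac1d)^k$, where $k$ is the number of inner nodes of that tree.
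\end{theorem}
\Beginproof
Consider a node with $n$ vectors. By Lemma \ref{lm:score}, two attributes can be compared in $O(n\log N)$ steps. By Section \ref{sec:prelims}, the same bound holds for $S_a$, and hence for $U_a$. Algorithm 2 uses $O(\sqrt d\log d)$ such operations. The remaining work in the node is one use of Lemma \ref{lm:score}, and sorting to split the sample and find its most frequent class. So the node costs $O(\sqrt d\log d\cdot n\log N)$. In every run, correct or not, the samples at one depth are disjoint, so their sizes sum to at most $N$. Summing over the depths $0,\dots,h$ gives the running time.

List the $k$ inner nodes of the C5.0 tree in the order of processing. Given that the search was correct in all earlier ones, the algorithm reaches the next one with the correct sample. By Lemma \ref{lm:search}, it then chooses the correct attribute with probability at least $1-1/d$. No error is possible in a leaf of the C5.0 tree: either Step 1 stops, or all scores are $-\infty$ and any choice of $a$ makes a leaf. Multiplying the $k$ conditional probabilities completes the proof.
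\Endproof

\medskip
If Step 2 computes all $d$ scores by Lemma \ref{lm:score}, the same summation gives the classical bound $O(hdN\log N)$ of \cite{kms19}.

\section{Conclusion}

The quantum bound for C5.0 follows from two short calculations. Firstly, the telescoping sum (\ref{eq:prefix}) scores an attribute of either type, at a cost that does not depend on the number of classes or attribute values. Secondly, the contraction (\ref{eq:drift}) shows that $O(\log d)$ identical Grover rounds find the best attribute with error at most $1/d$. The optimal $O(\sqrt d)$ bound for maximum search with constant error is never needed.

\begin{thebibliography}{BHMT02}

\bibitem[AK99]{ak99}
A.~Ahuja and S.~Kapoor.
\newblock A quantum algorithm for finding the maximum.
\newblock {\em arXiv:quant-ph/9911082}, 1999.

\bibitem[BBHT98]{bbht98}
M.~Boyer, G.~Brassard, P.~H{\o}yer, and A.~Tapp.
\newblock Tight bounds on quantum searching.
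\newblock {\em Fortschritte der Physik}, 46:493--505, 1998. Numbering as in arXiv:quant-ph/9605034.

\bibitem[BBW05]{bbw05}
W.~P. Baritompa, D.~W. Bulger, and G.~R. Wood.
\newblock Grover's quantum algorithm applied to global optimization.
\newblock {\em SIAM Journal on Optimization}, 15(4):1170--1184, 2005.

\bibitem[Ben73]{b73}
C.~H. Bennett.
\newblock Logical reversibility of computation.
\newblock {\em IBM Journal of Research and Development}, 17(6):525--532, 1973.

\bibitem[BHMT02]{bhmt02}
G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp.
\newblock Quantum amplitude amplification and estimation.
\newblock {\em Contemporary Mathematics}, 305:53--74, 2002.

\bibitem[DG13]{dg13}
B.~Doerr and L.~A. Goldberg.
\newblock Adaptive drift analysis.
\newblock {\em Algorithmica}, 65(1):224--250, 2013.

\bibitem[DH96]{dh96}
C.~D\"urr and P.~H{\o}yer.
\newblock A quantum algorithm for finding the minimum.
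\newblock {\em arXiv:quant-ph/9607014}, 1996.

\bibitem[Gro96]{g96}
L.~K. Grover.
\newblock A fast quantum mechanical algorithm for database search.
\newblock In {\em Proceedings of STOC 1996}, pages 212--219. ACM, 1996.

\bibitem[Kha22]{kh22}
K.~Khadiev.
\newblock Lecture notes on quantum algorithms.
\newblock {\em arXiv:2212.14205}, 2022.

\bibitem[KMS19]{kms19}
K.~Khadiev, I.~Mannapov, and L.~Safina.
\newblock The quantum version of classification decision tree constructing algorithm C5.0.
\newblock {\em CEUR Workshop Proceedings}, 2500, 2019. arXiv:1907.06840.

\bibitem[KMS21]{kms21}
K.~Khadiev, I.~Mannapov, and L.~Safina.
\newblock Classical and quantum improvements of generic decision tree constructing algorithm for classification problem.
\newblock {\em CEUR Workshop Proceedings}, 2842:83--93, 2021.

\bibitem[KYL+25]{desq}
N.~Kumar, R.~Yalovetzky, C.~Li, P.~Minssen, and M.~Pistoia.
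\newblock Des-q: a quantum algorithm to provably speedup retraining of decision trees.
\newblock {\em Quantum}, 9:1588, 2025.

\bibitem[MIT06]{mit06}
MIT course 18.435/2.111.
\newblock Homework 7 solutions, Fall 2006.
\newblock \texttt{https://math.mit.edu/\textasciitilde shor/18.435-fall2006/hw7\_solutions.pdf}.

\bibitem[NC10]{nc10}
M.~A. Nielsen and I.~L. Chuang.
\newblock {\em Quantum Computation and Quantum Information}.
\newblock Cambridge University Press, 2010.

\bibitem[Qui93]{q93}
J.~R. Quinlan.
\newblock {\em C4.5: Programs for Machine Learning}.
\newblock Morgan Kaufmann, 1993.

\bibitem[Sov14]{s14}
B.~Sovdat.
\newblock Updating formulas and algorithms for computing entropy and Gini index from time-changing data streams.
\newblock {\em arXiv:1403.6348}, 2014.

\end{thebibliography}

\end{document}
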